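# The Price of Stability: Tight Complexity of Optimization with Orthogonality by Matrix Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers that keep a weight matrix $\theta\in\mathbb R^{n\times p}$ near the Stiefel manifold are judged on efficiency and on stability. We determine the trade-off between the two for methods built from gradient evaluations and matrix sums, products and transposes. A method may use unlimited memory, constant matrices, and $p^{2-\kappa}$ freely computed scalars per operation, for a fixed $\kappa\in(0,1)$. Its numbers must stay below $\exp(p^{\kappa/40})$, and entrywise operations on full matrices are not primitives.

Suppose that all gradient queries and the output satisfy $\|\theta^T\theta-I\|_2\le\delta\le1/4$. For large $p$ and small $\epsilon\ge p^{-\kappa/40}$, finding a normalized $\epsilon$-stationary point of a smooth loss, with no more than the initial loss, takes
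$$\Theta\big(\epsilon^{-2}\min\{\log p,\ \log\log(1/\delta)\}\big)$$
operations in the worst case. Within this model, repeated feedback is optimal until exact orthogonality becomes cheaper, and every exactly feasible method loses a factor $\log p$. The proof rests on a Gaussian concentration inequality for the rank distance.

## Introduction

Orthogonality is often imposed on the layers of deep neural networks (DNNs). Hard constraints maintain it accurately but use expensive retractions (Absil, Mahony, and Sepulchre 2008; Li, Li, and Todorovic 2020). Soft constraints are cheap but let the weights drift. Bu and Chang (2022) proposed Feedback Gradient Descent (FGD) to obtain efficiency and stability together. Following Feedback Integrators (Chang, Jiménez, and Perlmutter 2016), FGD adds a term that attracts the iterates to the manifold, and its practical version uses a fixed number of matrix products per step.

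This leaves open whether the conflict is real. An expensive retraction might simply be a poor algorithm. A better one could exploit momentum, reuse earlier computations, adapt its coefficients to the spectrum, or move in directions that are easier to keep orthogonal. To rule this out, one must bound the cost of the whole optimization for all such methods at once.

We prove such a bound in a model of matrix computation that contains the practical version of FGD. The model and the range of parameters are those of the abstract and are defined precisely below. Our contributions are the following.

- **A tight law.** Maintaining tolerance $\delta$ requires $\Omega(\epsilon^{-2}\min\{\log p,\log\log(1/\delta)\})$ rounds of matrix operations, even with moderate parallelism (Theorem 3). Explicit sequential algorithms attain this bound (Theorems 7 and 8).
- **A separation.** Exactly feasible methods need order $\epsilon^{-2}\log p$ rounds. If a tolerance $\delta>0$ is required only at the end, feedback needs $O(\epsilon^{-2}+\log\log(1/\delta))$.
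- **A rigidity theorem.** With overwhelming probability, a short matrix computation cannot both respond substantially to a Gaussian input and return a very accurately orthonormal matrix (Theorem 2).
- **Concentration in rank.** If a set of $q\times q$ matrices has Gaussian measure at least $\exp(-q^{2-\kappa})$, a typical Gaussian matrix comes extremely close to it after a change of rank $o(q)$ (Lemma 1).

## Related Work

**Hard Constraints.** Riemannian gradient descent finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradients and retractions (Boumal, Absil, and Cartis 2019). The closest lower bound that we know is due to Ablin and Peyré (2022), who showed that no retraction on the orthogonal group is a polynomial. Their argument concerns a single exact step and allows no data-dependent scalars. Our exact algorithm uses the compact representation of orthogonal transformations (Schreiber and Van Loan 1989; Sun and Bischof 1995), which Likhosherstov et al. (2021) applied to DNNs.

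**Soft Constraints and Feedback.** Retraction-free methods include those of Gao, Liu, and Yuan (2019) and Xiao and Liu (2021), the landing method (Ablin and Peyré 2022; Ablin et al. 2024), and recent momentum and second-order variants (Zeng et al. 2026; Xiong, Gao, and Absil 2026). For one value of its gain, the position feedback in FGD is the Newton–Schulz iteration (Björck and Bowie 1971). Amsel et al. (2025) found optimal compositions of polynomials for approximating the polar factor, and Topollai and Choromanska (2026) adapt such iterations to spectral estimates. In those works the target matrix is prescribed, whereas an optimizer may choose its own iterates.

**Techniques.** Our hard loss reveals hidden directions one at a time, as in Woodworth and Srebro (2016), Carmon et al. (2020), and Arjevani et al. (2023). We add a second gate variable to exclude the saddle points that the manifold would otherwise create. Martingale arguments give concentration in rank for measures down to $\exp(-o(q))$ (Guntuboyina and Leeb 2009; Carderi and Thom 2018). To reach $\exp(-q^{2-\kappa})$, we apply the second-moment method for spiked matrices (Montanari, Reichman, and Zeitouni 2015) at successively finer scales.

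## Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Let
$$\mathcal N(a,r)=\{E+R:\ \|E\|_2\le a,\ \operatorname{rank}R\le r\}.$$
Both parameters add when such matrices are added.

**The problem.** Let $n\ge p$ and $\theta_0=[I_p\ \ 0]^T$. A matrix $\theta\in\mathbb R^{n\times p}$ is *$\delta$-orthonormal* if $\|\theta^T\theta-I\|_2\le\delta$. The case $\delta=0$ is the Stiefel manifold $\mathrm{St}(n,p)$.

A loss $\mathcal L$ is *admissible* if, for all $\theta,\theta'\in\mathbb R^{n\times p}$,
$$\|\nabla\mathcal L(\theta)\|_2\le1,\qquad \|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|\le\|\theta-\theta'\|.$$
Such a loss is $1$-Lipschitz in the nuclear norm. Put
$$A(\theta)=\nabla\mathcal L(\theta)\theta^T-\theta\nabla\mathcal L(\theta)^T.$$
On $\mathrm{St}(n,p)$, the norm $\|A(\theta)\|$ is between $\sqrt2$ and $2$ times that of the Riemannian gradient. An *$\epsilon$-solution* is a matrix $\theta$ with
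$$\|A(\theta)\|\le\epsilon\sqrt p\qquad\text{and}\qquad\mathcal L(\theta)\le\mathcal L(\theta_0).$$

**The model.** Fix $\kappa\in(0,1)$ and set
$$\zeta=\kappa/40,\qquad s=\lfloor p^{2-\kappa}\rfloor,\qquad M=\exp(p^\zeta).$$
A *library* is a collection of at most $e^p$ tuples $(B_1,\dots,B_s)$, chosen before the loss. The matrices in a tuple have a common size and spectral norms at most $M$.

A *run* proceeds in rounds, in exact real arithmetic. Each round executes at most $p^\zeta$ instructions, whose operands come from earlier rounds. An instruction does one of the following:

1. It forms a sum of two matrices, a product of two matrices, or a transpose.
2. It *loads* $\sum_ic_iB_i$, for a tuple in the library and any scalars $|c_i|\le M$.
3. It *queries* $\nabla\mathcal L(\theta)$ at a computed matrix $\theta$.

Computed matrices may have any size, and their spectral norms must be at most $M$. One of them is the output. The run is *$\delta$-stable* if the output and all query points are $\delta$-orthonormal.

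The instructions and scalars may be chosen in any way, even with full knowledge of $\mathcal L$. Thus function values, line searches, norms and eigenvalues are free.

The parameters are *in range* if $n\ge p\ge p_0(\kappa)$, $p^{-\zeta}\le\epsilon\le\epsilon_0$, and $0\le\delta\le1/4$. Here $p_0(\kappa)$ is sufficiently large and $\epsilon_0$ is a small absolute constant. We read $\log\log(1/0)$ as $+\infty$.

**Standard facts.** Let $G$ be a $q\times q$ matrix with independent $N(0,1)$ entries. Then $\mathbb E\|G\|_2\le2\sqrt q$ (Davidson and Szarek 2001). Every $L$-Lipschitz function $f$ satisfies $\Pr[f(G)-\mathbb Ef(G)\ge x]\le e^{-x^2/2L^2}$ (Ledoux 2001). Applying this to both signs of the Frobenius distance to a set $\mathcal B$ gives
$$\Pr[G\in\mathcal B]\ge e^{-u}\quad\Longrightarrow\quad\Pr[\operatorname{dist}(G,\mathcal B)>4\sqrt u]\le e^{-3u}.\tag{1}$$

For Haar measure on $SO(d)$ with $d\ge3$, every function $f$ that is $L$-Lipschitz in the Frobenius norm satisfies
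$$\mathbb E\exp(f-\mathbb Ef)\le\exp(C_0L^2/d),\tag{2}$$
where $C_0$ is absolute (Meckes 2019, Chapter 5).

## The Price of Stability

We first show that reacting to a new gradient while staying orthonormal takes many rounds. We then build a loss on which this must happen order $\epsilon^{-2}$ times.

A change of small rank in the input of a short matrix computation causes a change of small rank in its output, however large the coefficients are. The following lemma lets us exploit this. All lemmas are proved in the supplementary material.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $q\ge3$, let $0\le\eta\le1$, and let $J$ be an integer with $1\le J\le S\le q^2$. If a Borel set $\Omega$ satisfies $\Pr[G\in\Omega]\ge e^{-S}$, then with probability at least $1-(J+2)e^{-S}$,*
$$(1+\eta)G\in\Omega+\mathcal N\Big(C_1q2^{-J},\ C_1q\big(\eta^{2/5}+J(S/q^2)^{1/5}\big)\Big).$$

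A matrix-valued map $P$ has *weight* $D$ if it is a polynomial of degree at most $D$ and
$$\operatorname{rank}(P(H)-P(H'))\le D\operatorname{rank}(H-H')\quad\text{for all }H,H'.$$
Constants have weight zero, transposition preserves weight, and weights add under sums and products.

**Theorem 2.** *For each $\beta\in(0,1)$ there are constants $C_2,C_3$ such that the following holds. Let $P:\mathbb R^{q\times q}\to\mathbb R^{n\times p}$ have integer weight $D\ge1$. Suppose that $P$ is $\Lambda$-Lipschitz in the spectral norm on $\{\|H\|_2\le4\}$, with $\Lambda\ge1$. Put*
$$\ell=D^2+\log(\Lambda q),\qquad\delta_D=\exp(-C_2D^2),$$
*and assume $q\ge C_3\ell^7$. For $H=G/\sqrt q$, the event*
$$\|H\|_2\le3,\qquad P(H)\text{ is }\delta_D\text{-orthonormal},\qquad P(H)-P(0)\notin\mathcal N(\beta,\beta q)\tag{3}$$
*has probability at most $\exp(-q^2/(C_3\ell^{13}))$.*

**Proof.** Set
$$\eta=\Big(\frac{\beta}{26C_1D^3}\Big)^{5/2},\qquad R=\frac{2^{D+3}}\beta,\qquad r=\frac{\beta q}{13D^3}.$$
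Choose $C_2$ so that, for every $D\ge1$,
$$\delta_D\le\beta/2,\qquad6\delta_D(2D+1)(2D^2R/\eta)^{2D}\le1.\tag{4}$$
Choose an integer $J=O_\beta(\ell)$ with $J\ge2D+1$ and $C_1\sqrt q\,2^{-J}\le\delta_D/\Lambda$. Put $S=q^2/(C_3\ell^{13})$. If $C_3$ is large, then $J\le S\le q^2$ and $J(S/q^2)^{1/5}\le\eta^{2/5}$.

Suppose that (3) has probability at least $e^{-S}$. Apply Lemma 1 at each of the scales
$$x_i=1+\frac{i\eta}{2D},\qquad0\le i\le2D.$$
Since $(2D+1)(J+2)e^{-S}<1$, one matrix $H_*$ works for all of them. That is, there are matrices $H_i$ satisfying (3) with $x_iH_*-H_i\in\mathcal N(\delta_D/\Lambda,r)$. The Lipschitz bound handles the small part of this difference, and the weight handles its low-rank part. Hence
$$P(x_iH_*)-P(H_i)\in\mathcal N(\delta_D,Dr).\tag{5}$$

The polynomial $F(x)=P(xH_*)^TP(xH_*)-I$ has degree at most $2D$. By (5), $F(x_i)\in\mathcal N(6\delta_D,2Dr)$. On $[0,DR]$, each Lagrange basis polynomial for the nodes $x_i$ is bounded by $(2D^2R/\eta)^{2D}$. So (4) gives
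$$F(x)\in\mathcal N(1,r')\quad\text{for }0\le x\le DR,\qquad r'=2D(2D+1)r.$$
On the kernel of the low-rank part of $F(x)$, the matrix $P(xH_*)$ has norm at most $\sqrt2$. Therefore $P(xH_*)\in\mathcal N(2,r')$ on this whole interval.

Now interpolate $P(xH_*)$ at $0,R,\dots,DR$ and evaluate at $x=1$:
$$P(H_*)-P(0)=\sum_{i=1}^D\omega_i\big(P(iRH_*)-P(0)\big),\qquad|\omega_i|\le\frac1R\binom Di.$$
The right side belongs to $\mathcal N(\beta/2,2Dr')$. Together with (5) for $i=0$, this yields
$$P(H_0)-P(0)\in\mathcal N(\beta,13D^3r)=\mathcal N(\beta,\beta q).$$
But $H_0$ satisfies (3), a contradiction. ∎

The probability in Theorem 2 is small enough for a union bound over every choice that a method can make. This gives our main result.

**Theorem 3.** *There is a constant $c=c(\kappa)>0$ such that, for parameters in range and any library, some admissible loss has the following property. Every $\delta$-stable run that outputs an $\epsilon$-solution has at least*
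$$c\,\epsilon^{-2}\min\{\log p,\ \log\log(1/\delta)\}$$
*rounds.*

**Proof.** *The loss.* Let $c_0\le1$ be a small absolute constant, and put
$$T=\Big\lfloor\frac{c_0^2}{20000\,\epsilon^2}\Big\rfloor\ge2,\qquad q=\Big\lfloor\frac p{1000T}\Big\rfloor.$$
Let $V_1,\dots,V_T\in\mathbb R^{p\times q}$ be disjoint column blocks of a Haar orthogonal matrix. Independently, let $H_1,\dots,H_T$ be independent copies of $G/\sqrt q$. Define
$$K_j=(H_j-H_j^T)/\sqrt2,\qquad U_j=V_jK_jV_j^T.$$
The $U_j$ are skew-symmetric and have mutually orthogonal ranges. The event
$$\mathcal G=\big\{\|H_j\|_2\le3\ \text{ and }\ \big|\|K_j\|^2/q-1\big|\le0.001\ \text{ for all }j\big\}$$
has probability at least $1-Te^{-\Omega(q)}$. On $\mathcal G$ we have $\|U_j\|_2\le5$.

With $X=\theta_0^T\theta$, define the linear functions
$$\tau=\frac{\operatorname{tr}X}p,\qquad z_j=\frac{\langle U_j,X\rangle}q,\qquad w_j=\frac{\langle U_j^TU_j,X\rangle}q.$$
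Let $B=20000$. Fix smooth functions $\chi,\Phi:\mathbb R\to[0,1]$ with bounded first and second derivatives, as follows:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$.
- $\Phi$ is nondecreasing and has $\Phi'=B$ on $[-\frac1{4B},\frac1{4B}]$.

Define the *gates* and the loss by
$$a_0=1,\qquad a_j=1-\chi(20Bz_j)\,\chi(10(\tau-w_j)),$$
$$\mathcal L(\theta)=-c_0\Big[B^2p\,\tau+q\sum_{j=1}^Ta_{j-1}\Phi(z_j)\Big].$$
Gate $j\ge1$ is *closed* at $\theta$ if $20Bz_j<1$ and $10(\tau-w_j)<1$. We use two lemmas.

**Lemma 4.** *On $\mathcal G$, the following hold.*

*(a) The loss is admissible, and*
$$\nabla\mathcal L(\theta)=-c_0\theta_0\Big(\lambda I+\sum_{i=1}^T(g_iU_i+g_i'U_i^TU_i)\Big),\tag{6}$$
*where the scalars $\lambda,g_i,g_i'$ depend on $\theta$ and are bounded by an absolute constant.*

*(b) If gates $j,\dots,T$ are closed at $\theta$, then $g_i=g_i'=0$ for $i>j$.*

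*(c) Gate $T$ is not closed at any $\frac14$-orthonormal $\epsilon$-solution.*

**Lemma 5.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Condition on $(V_i,H_i)_{i<j}$, and fix $Z\in\mathbb R^{n\times p}$. Outside an event of probability $4Te^{-\Omega(pq)}$, if $\mathcal G$ holds, then gates $j,\dots,T$ are closed at every $\theta$ with*
$$\|\theta\|_2\le1.2,\qquad\theta-Z\in\mathcal N(2\beta,\beta q).$$

*A short window.* Use this $\beta$ in Theorem 2. Let $m$ be the largest positive integer such that
$$2^m\le p^\zeta\qquad\text{and}\qquad\delta\le\tfrac12\delta_{3\cdot2^m},$$
and let $m=0$ if there is none. Put $D=3\cdot2^m$ and $K=T(m+1)$. Since $m+1$ violates one of the two conditions,
$$m+1=\Omega_\kappa\big(\min\{\log p,\log\log(1/\delta)\}\big).$$
It suffices to find a loss for which at least $K-1$ rounds are necessary.

Assume $\mathcal G$, and suppose that a shorter $\delta$-stable run outputs an $\epsilon$-solution. Append a round that queries its output. Put $t_0=0$, and let $t_j$ be the first round with a query at which one of the gates $j,\dots,T$ is not closed. Lemma 4(c) gives $t_1\le\dots\le t_T<K$. Hence $t_j-t_{j-1}\le m$ for some $j$.

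Let $\theta$ be a query point that defines this $t_j$. It is computed in rounds $1,\dots,t_j-1$. By Lemma 4(b), the gradients in these rounds do not involve $U_i$ for $i>j$, and they involve $U_j$ only in the last $m$ rounds. We call this pattern *$j$-late*.

*Finitely many transcripts.* The *transcript* of this computation lists its instructions and marks the matrix $\theta$. For a load, it records the library entry and the scalars. For a query, it records only the scalars in (6). All scalars are rounded toward zero to multiples of
$$\xi=\frac{\delta_D}{10sM(3M)^K}.$$
Rounding preserves zeros, so the transcript is $j$-late.

A transcript can be replayed for any matrices $U_i$, with (6) in place of the queries. When it is replayed with the true $U_i$, each load or query has error at most $sM\xi$ in the spectral norm. While errors are at most $1$, each round multiplies them by at most $3M$. Thus every replayed matrix is within $\delta_D/10$ of the true one.

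For large $p$ we have $K\le p^{3\zeta}$, at most $p^{4\zeta}$ instructions, and $\log(M/\xi)=O(p^{4\zeta})$. An instruction records at most $s$ scalars, two operands and one library entry. The number of transcripts is therefore at most
$$\exp\big(O(p^{2-\kappa+8\zeta})\big)=\exp\big(O(p^{2-32\zeta})\big).\tag{7}$$

*The union bound.* Fix $j$ and a $j$-late transcript, and condition on $(V_i,H_i)_{i<j}$. The matrices replayed before the last $m$ rounds are now fixed. We need only consider the case in which their norms are at most $M+1$ and $\|H_i\|_2\le3$ for $i<j$.

Condition also on $V_j$, and let $P(H)$ be the marked matrix when $H_j$ is replaced by $H$. Each query has weight $6$, so $P$ has weight $D$. Since $H=0$ gives $U_j=0$, the matrix $P(0)$ does not depend on $V_j$.

On $\{\|H\|_2\le4\}$, the earlier matrices, the loads and the queries have norms and Lipschitz constants at most $M^3$. One round turns a common bound $L\ge1$ on these quantities into $2L^2$. We may thus take $\Lambda=(2M^3)^{2^m}$ in Theorem 2. Then
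$$\ell=O(p^{2\zeta}),\qquad q=\Omega(p^{1-2\zeta}),$$
so that theorem applies. It shows that (3) holds for $H_j$ with probability at most $\exp(-\Omega(p^{2-30\zeta}))$. Moreover, Lemma 5 applies with $Z=P(0)$.

By (7), with probability tending to one, $\mathcal G$ holds and neither exceptional event occurs for any $j$ and any transcript. Fix such a draw, and consider the query point $\theta$ above.

If $m\ge1$, then $\delta\le\delta_D/2$ and $\|P(H_j)-\theta\|_2\le\delta_D/10$, so $P(H_j)$ is $\delta_D$-orthonormal. As (3) fails, $P(H_j)-P(0)\in\mathcal N(\beta,\beta q)$. If $m=0$, the same holds because $P$ is constant. In both cases
$$\theta-P(0)\in\mathcal N(2\beta,\beta q).$$
Lemma 5 now says that gates $j,\dots,T$ are closed at $\theta$. This contradicts the choice of $\theta$. ∎

**Remark 6.** Momentum and stored computations do not help on this loss. Everything computed before $U_j$ appears is a constant in Theorem 2, so the method must pay for each of the $T$ directions separately.

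We turn to matching algorithms. With the approximation $(\theta^T\theta)^{-1}\approx2I-\theta^T\theta$, the position feedback of FGD is $-\frac{\eta\alpha}4\theta(\theta^T\theta-I)$, where $\eta$ is its step size and $\alpha$ its gain. Algorithm 1 repeats this feedback with $\eta\alpha=2$ after the tangent step of the landing method. Both ingredients are known.

> **Algorithm 1: Gradient descent with repeated feedback**
>
> **Input:** accuracy $\epsilon$ and tolerance $0<\delta\le1/4$.
>
> Set $\theta\leftarrow\theta_0$. While $\|A(\theta)\|>\epsilon\sqrt p$:
>
> 1. Set $\theta\leftarrow\theta-\frac1{10}A(\theta)\theta$.
> 2. Repeat $\lceil\log_2\log_2(1/\delta)\rceil$ times: $\theta\leftarrow\theta-\frac12\theta(\theta^T\theta-I)$.

The next two theorems use one instruction per round and an explicit library. All of their scalars and decisions are computed from matrices already in memory.

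**Theorem 7.** *Let the parameters be in range with $\delta>0$, and let $\mathcal L$ be admissible. Algorithm 1 is $\delta$-stable and outputs an $\epsilon$-solution in $O(\epsilon^{-2}\log\log(1/\delta))$ rounds. If queries need only be $\frac14$-orthonormal, a $\delta$-orthonormal $\epsilon$-solution can be found in $O(\epsilon^{-2}+\log\log(1/\delta))$ rounds.*

**Proof.** Put $E(\theta)=\theta^T\theta-I$ and $\Psi=\mathcal L+2\|E\|_*$. Suppose that $\|E(\theta)\|_2\le1/4$, and let $A=A(\theta)$ and $Y=\theta-A\theta/10$. Skew-symmetry gives
$$\langle\nabla\mathcal L(\theta),A\theta\rangle=\tfrac12\|A\|^2,\qquad E(Y)=E(\theta)+\tfrac1{100}\theta^TA^TA\theta.$$
Since $\|\theta\|_2^2\le5/4$ and $\|A\|_2^2\le5$, we obtain $\|E(Y)\|_2\le1/2$ and
$$\Psi(Y)\le\Psi(\theta)-\Big(\frac1{20}-\frac1{160}-\frac1{40}\Big)\|A\|^2\le\Psi(\theta)-\frac{\|A\|^2}{60}.$$

A feedback step replaces $E$ by $-\frac34E^2+\frac14E^3$. An eigenvalue $e$ with $|e|\le1/2$ therefore becomes one of modulus at most $e^2$. The step at least halves $\|E\|_*$ and changes $\mathcal L$ by at most $\frac23\|E\|_*$. So it lowers $\Psi$ by at least $\frac13\|E\|_*$. After the prescribed repetitions, $\|E\|_2\le\delta$.

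The iterates thus satisfy $\mathcal L(\theta_0)-3p\le\mathcal L(\theta_k)\le\Psi(\theta_k)\le\mathcal L(\theta_0)$, and
$$\sum_k\Big(\frac{\|A(\theta_k)\|^2}{60}+\frac{\|E(\theta_{k+1})\|_*}3\Big)\le3p.\tag{8}$$
This proves the first claim.

For the second, iterate with tolerance $1/4$ until $\|A\|$ and $\|E\|$ are both at most $\epsilon\sqrt p/11$. By (8) and $\|E\|^2\le\|E\|_*$, this takes $O(\epsilon^{-2})$ iterations. Then apply feedback until the tolerance is $\delta$. These steps do not increase $\Psi$, and they move $\theta$ by at most $2\|E\|$ in total. As $A$ is $5$-Lipschitz on $\{\|\theta\|_2\le3/2\}$, the result is an $\epsilon$-solution. ∎

**Theorem 8.** *For parameters in range and every admissible loss, an explicit $0$-stable algorithm outputs an $\epsilon$-solution in $O(\epsilon^{-2}\log p)$ rounds.*

**Proof.** Let $\theta\in\mathrm{St}(n,p)$ and $A=A(\theta)$. Let $N$ be the least power of two with $N\ge p^2$, and put
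$$Y=\frac{[\theta\ \ \nabla\mathcal L(\theta)]}{2\sqrt N},\qquad\Gamma=Y^TY,\qquad\Sigma=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
Give the indices $i$ and $p+i$ the label $i-1$. Write $\Gamma=\Gamma_0+\Gamma_++\Gamma_+^T$, where $\Gamma_0$ keeps the entries with equal labels and $\Gamma_+$ keeps those with smaller row label. Define
$$W_0=\Sigma+\tfrac12\Gamma_0,\qquad W=W_0+\Gamma_+,\qquad Q=I-YW^{-1}Y^T.$$
Both $W_0$ and $W$ are within $O(\sqrt p/N)$ of $\Sigma$, so they are invertible. The identity $W+W^T=Y^TY$ gives $Q^TQ=I$ exactly. In the spectral norm,
$$Q=I-\frac A{4N}+O(\sqrt p/N^2),\qquad\text{so}\qquad Q^N=e^{-A/4}+O(\sqrt p/N).$$

The update $\theta\leftarrow Q^N\theta$ takes $O(\log p)$ instructions:

- Let $\Pi_l$ be the diagonal projection onto the indices whose label has $l$-th bit $1$, starting from the most significant bit. Put $\bar\Pi_l=I-\Pi_l$. Start from $Z_0=\Gamma$ and form $Z_l=\Pi_lZ_{l-1}\Pi_l+\bar\Pi_lZ_{l-1}\bar\Pi_l$. The last $Z_l$ is $\Gamma_0$, and $\Gamma_+=\sum_l\bar\Pi_lZ_{l-1}\Pi_l$.
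- The matrix $W_0$ is a direct sum of $p$ blocks of size $2\times2$. Its inverse is one load with $4p\le s$ scalars.
- The matrix $Z=-W_0^{-1}\Gamma_+$ satisfies $Z^p=0$. Hence $W^{-1}=\big(\prod_{0\le l<\lceil\log_2p\rceil}(I+Z^{2^l})\big)W_0^{-1}$.
- The power $Q^N$ is obtained by repeated squaring.

All of these matrices have bounded spectral norm.

Finally, $\|(e^{-A/4}-I+A/4)\theta\|_*\le\|A\|^2/32$ and $\|(e^{-A/4}-I)\theta\|\le\|A\|/4$. Admissibility gives
$$\mathcal L(Q^N\theta)\le\mathcal L(\theta)-\|A\|^2/16+O(p^{3/2}/N).$$
While $\|A\|>\epsilon\sqrt p$, the loss falls by at least $\epsilon^2p/32$ per step. It varies by at most $2p$ on $\mathrm{St}(n,p)$, so $64\epsilon^{-2}$ steps suffice. ∎

A $0$-stable run is $\delta$-stable. Theorems 3, 7 and 8 therefore prove the law stated in the abstract.

## Examples

**Existing methods.** One iteration of FGD, with its polynomial approximation of the inverse, consists of $O(1)$ instructions. The same holds for the landing method, a Frobenius penalty method, and the iterative Cayley update with a fixed number of inner steps. Take parameters in range. If any of these methods stays $\delta$-stable and respects the magnitude bound, it needs $\Omega(\epsilon^{-2}\min\{\log p,\log\log(1/\delta)\})$ iterations in the worst case. This holds for every schedule of step sizes, gains and momentum coefficients.

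**The number of free scalars.** The exponent $2$ in the budget $p^{2-\kappa}$ is sharp. With $p(p+1)/2$ free scalars, one could load $(\theta^T\theta)^{-1/2}$ and replace the feedback loop of Algorithm 1 by its limit. Exact orthogonality would then cost only $O(\epsilon^{-2})$ rounds.

## Conclusion and Discussion

For methods built from matrix operations, and for parameters in range, stability has a definite price. Each constant amount of extra work per gradient squares the attainable orthogonality error. Up to constant factors, no method does better until order $\log p$ operations per gradient give exact orthogonality. Feedback achieves constant amortized cost when high accuracy is required only at the end of a sufficiently long run.

The result has limits. It is asymptotic in $p$, its constants are large, and $\log\log(1/\delta)$ is small at machine precision. It counts matrix operations rather than scalar arithmetic. It does not cover primitive matrix factorizations, arbitrary linear maps of the entries, or entrywise functions of full matrices such as those in Adam. Our rank argument does not apply to these operations.

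## Supplementary Material

### Proof of Lemma 1

We first show that a shift can be compensated by a matrix of low rank.

**Claim.** *Let $u\ge1$, $\Pr[G\in\mathcal B]\ge e^{-u}$, and $\|\Delta\|\le24\sqrt u$. There is a matrix $R$ of rank $O(q^{3/5}u^{1/5})$ such that*
$$\Pr[\operatorname{dist}(G+\Delta-R,\mathcal B)>4\sqrt u]\le e^{-u}.$$

Let $t=\lceil Cq^{3/5}u^{1/5}\rceil$ for a large absolute constant $C$. If $t\ge q$, take $R=\Delta$. Otherwise, remove the $t$ largest singular values to write $\Delta=\Delta_1+\Delta_2$, where $\operatorname{rank}\Delta_1\le t$ and $\|\Delta_2\|_2\le24\sqrt{u/t}$. For a uniformly random orthogonal projection $\Pi$ of rank $t$, put
$$W=\frac qt\Pi-I,\qquad R=\Delta_1+\frac qt\Delta_2\Pi.$$
Then $\operatorname{rank}R\le2t$, $\mathbb EW=0$, and $\Delta-R=-\Delta_2W$.

Let $\rho$ be the density of $G-\Delta_2W$ relative to that of $G$. If $W'$ is an independent copy of $W$, Gaussian integration gives
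$$\mathbb E\rho(G)^2=\mathbb E\exp\operatorname{tr}(W\Delta_2^T\Delta_2W').$$
Fix $W'$ and write $\Pi=O\Pi_0O^T$, with $O$ Haar distributed on $SO(q)$. The exponent has mean zero, and its Lipschitz constant in $O$ is at most
$$\frac{2q}t\|\Delta_2^T\Delta_2W'\|=O(q^2u/t^{5/2}).$$
By (2), $\mathbb E\rho(G)^2\le\exp(O(q^3u^2/t^5))\le e^u$ for large $C$. Cauchy–Schwarz and (1) bound the probability in the claim, averaged over $\Pi$, by $e^{u/2}e^{-3u/2}$. Some fixed $\Pi$ achieves this bound, which proves the claim.

Now define
$$\sigma_j=2^{-j},\qquad v_j=\tfrac{\sqrt3}2\sigma_j,\qquad u_j=2S+2^{-j}\eta^2q^2,$$
$$\mathcal B_j=\{x:\ \Pr[x+\sigma_jG\in\Omega]\ge2^{-j}e^{-S}\}.$$
These sets are closed, and $0\in\mathcal B_0$. Since $\sigma_j^2=v_j^2+\sigma_{j+1}^2$, averaging shows that for $j<J$ and $x\in\mathcal B_j$,
$$\Pr[x+v_jG\in\mathcal B_{j+1}]\ge2^{-j-1}e^{-S}\ge e^{-2S}.\tag{9}$$

Let $r_1=0$, and let $r_{j+1}-r_j$ be the rank bound in the claim for $u=u_j$. Define
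$$\mathcal C_j=\{x+R+E:\ x\in\mathcal B_j,\ \operatorname{rank}R\le r_j,\ \|E\|\le20\sigma_j\sqrt{u_j}\}.$$
For $1\le j<J$ and $y=x+R+E\in\mathcal C_j$, apply the claim with $\Delta=E/v_j$ and $\mathcal B=(\mathcal B_{j+1}-x)/v_j$. This is allowed by (9). Since $4v_j\sqrt{u_j}\le20\sigma_{j+1}\sqrt{u_{j+1}}$, we get
$$\Pr[y+v_jG\in\mathcal C_{j+1}]\ge1-e^{-S}.\tag{10}$$

With independent copies $G_j$ of $G$, represent $(1+\eta)G$ as
$$vG_0+\sum_{j=1}^{J-1}v_jG_j+\sigma_JG_J,\qquad v^2=(1+\eta)^2-\tfrac14.$$
Here $0\le v-v_0\le\sqrt3\eta$. Outside an event of probability $2e^{-S}$, we have $\|G_0\|\le3q$ and, by (1) and (9),
$$\operatorname{dist}(vG_0,\mathcal B_1)\le2\sqrt{6S}+3\sqrt3\,\eta q\le10\sqrt{u_1}.$$
Thus $vG_0\in\mathcal C_1$. Applying (10) successively puts the sum without its last term in $\mathcal C_J$, with further failure probability at most $(J-1)e^{-S}$.

Finally, $\Pr[\|G\|>4q]\le e^{-4q^2}<e^{-2S}$. This implies that every point of $\mathcal B_J$ is within $4q\sigma_J$ of $\Omega$. It also bounds the last term by $4q\sigma_J$, except with probability $e^{-S}$. The total small part has norm $O(q2^{-J})$, and the total rank is
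$$r_J=O\Big(q^{3/5}\sum_{j<J}u_j^{1/5}\Big)=O\Big(q\big(J(S/q^2)^{1/5}+\eta^{2/5}\big)\Big).\qquad∎$$

### Proof of Lemma 4

(a) Differentiation gives (6). With the convention $\Phi(z_{T+1})=0$, the coefficients are
$$g_j=a_{j-1}\Phi'(z_j)+\frac{\partial a_j}{\partial z_j}\Phi(z_{j+1}),\qquad g_j'=\frac{\partial a_j}{\partial w_j}\Phi(z_{j+1}),\qquad\lambda=B^2-\frac qp\sum_jg_j'.$$
They are bounded by an absolute constant, and
$$g_j\ge a_{j-1}\Phi'(z_j)\ge0,\qquad-20\le g_j'\le0,\qquad B^2\le\lambda\le B^2+1.\tag{11}$$
The ranges of the $U_j$ are orthogonal, so $\|\nabla\mathcal L\|_2=O(c_0)$. For the same reason, and because $qT\le p$,
$$q\sum_j(z_j^2+w_j^2+\tau^2)=O(\|\theta\|^2).$$
Each summand $a_{j-1}\Phi(z_j)$ has bounded second derivatives in $z_{j-1},w_{j-1},\tau,z_j$. Hence the Hessian of $\mathcal L$ has norm $O(c_0)$. A small absolute $c_0$ makes $\mathcal L$ admissible.

(b) A closed gate vanishes together with its derivatives. The claim follows from the formulas for $g_i$ and $g_i'$.

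(c) Suppose that $\theta$ is $\frac14$-orthonormal, that $\mathcal L(\theta)\le\mathcal L(\theta_0)$, and that $a_T=0$. Since $\mathcal L(\theta_0)\le-c_0B^2p$, we have $\tau\ge1-qT/(B^2p)\ge0.9$. Let $j$ be the least index with $a_j<1$. Then
$$a_{j-1}=1,\qquad z_j<\frac1{10B},\qquad w_j>\tau-0.2\ge0.7.$$
Skew-symmetry of $U_j$ and orthogonality of the ranges give
$$-\frac{\langle U_j,\theta_0^TA(\theta)\theta_0\rangle}{2c_0q}=-\lambda z_j+g_jw_j+\frac{g_j'}q\langle U_j^TU_jU_j,X^T\rangle.$$
The last term has modulus at most $20\cdot125\cdot1.2=3000$. We bound the right side using (11).

- If $z_j\ge-\frac1{4B}$, it is at least $0.7B-\frac{B^2+1}{10B}-3000\ge1$.
- If $z_j<-\frac1{4B}$, it is at least $B/4-3000\ge1$.

As $\|U_j\|\le5\sqrt q$ and $q\ge p/(2000T)$, we conclude that
$$\|A(\theta)\|\ge0.4\,c_0\sqrt q>\epsilon\sqrt p.$$
So $\theta$ is not an $\epsilon$-solution. ∎

### Proof of Lemma 5

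Obtain $Q$ from $Z$ by replacing all singular values above $3$ by zero. Fix $i\ge j$, and condition also on an $H_i$ that satisfies the bounds in $\mathcal G$. Then $V_i$ is a uniform orthonormal frame in the complement of $V_1,\dots,V_{j-1}$. Let $\Pi$ be the projection onto this complement, and let $d\ge0.999p$ be its dimension. We have
$$\mathbb EU_i=0,\qquad\mathbb EU_i^TU_i=\frac{\|K_i\|^2}d\,\Pi.$$
Since $\|Q\|_2\le3$, it follows that $\mathbb Ez_i(Q)=0$ and $|\mathbb Ew_i(Q)-\tau(Q)|\le0.01$.

Both $z_i(Q)$ and $w_i(Q)$ are $O(q^{-1/2})$-Lipschitz functions of $V_i$. By (2), Markov's inequality and a union bound, outside an event of probability $4Te^{-\Omega(\beta^2pq)}$ we have, on $\mathcal G$,
$$|z_i(Q)|\le\beta,\qquad|w_i(Q)-\tau(Q)|\le0.01+\beta\qquad\text{for all }i\ge j.$$

Let $\theta$ be as in the statement. Then $Z\in\mathcal N(1.2+2\beta,\beta q)$, so $Z-Q$ has rank at most $\beta q$ when $\beta$ is small. We can therefore write $\theta-Q=E+R$ with
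$$\|E\|_2\le2\beta,\qquad\operatorname{rank}R\le2\beta q,\qquad\|R\|_2\le5.$$
The matrices $U_i$ and $U_i^TU_i$ have rank at most $q$ and bounded spectral norm. So each of $z_i$, $w_i$ and $\tau$ changes by $O(\beta)$ between $Q$ and $\theta$. For a small absolute $\beta$, all gates $i\ge j$ are closed at $\theta$. ∎
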